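# Core Existence in Robust Newsvendor Games: Exact Conditions and a Classification of Covers

Claude

*Autonomous unpublished manuscript*

In the robust newsvendor game of Doan and Nguyen, demand distributions are known only for the groups in a cover of the retailers. For partitions, their conditions for existence and for non-existence of a core solution leave a gap. We give necessary and sufficient conditions. For arbitrary marginals, if at least three connected components of the cover have positive worst-case profit, we identify the robust core with the core of a deterministic game. For such partitions whose blocks have product supports, the test has a closed form. Without the support assumption it is coNP-hard. We then classify all covers into three types, according to whether stability is always possible, never possible, or dependent on the data, for marginals of a density that is positive on an open convex set. The negative parts of this classification hold for every allocation rule. Finally, for demands in a fixed interval bounded away from zero, knowing all $k$-wise marginals gives stability up to a factor $1+O(1/k)$. This order is optimal when there are at least $2k+3$ retailers.

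*Key words:* cooperative games; newsvendor games; Fréchet classes; comonotonicity; approximate core

## 1. Introduction

Retailers who pool their inventory and know their joint demand distribution can always divide the expected profit so that no group prefers to leave (Müller et al. [11]). Doan and Nguyen [7] ask whether this remains true when only the distributions of certain groups of retailers are known. The order quantity and the profit shares must then be stable under every joint distribution consistent with this information.

They answer the question at two extremes. A core solution exists if the distribution of every group of $N-1$ retailers is known [7, Theorem 2]. If the groups form a partition into at least three blocks, the marginals are discrete, and the optimal orders are positive and not extremal in a specified sense, then no core solution exists [7, Theorem 3]. They also give sufficient conditions for existence under partitions, observe that a gap remains, and close it for identically distributed singletons [7, Propositions 1 and 2]. Other allocation rules and least core decisions are left for future research.

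### 1.1. Contributions and paper outline

Section 2 sets out the model. Our results are in Section 3, and their proofs are in the appendices.

(1) In Section 3.1 we strengthen [7, Theorem 3] to an equivalence. It holds for arbitrary marginals and for possibly overlapping covers, provided that at least three components have positive worst-case profit (Theorem 1). For partitions it has a closed form under a support condition that includes all product supports (Theorem 2). For general supports the question is coNP-hard (Proposition 1).

(2) In Section 3.2 we determine exactly which covers make stability impossible for all regular marginals, meaning marginals of a density that is positive on an open convex set (Theorem 3). The impossibility holds for every allocation rule. We also show that the information assumed in [7, Theorem 2] is necessary to guarantee a core.

(3) In Section 3.3 we quantify the transition between the two extremes. For demands in $[a,b]$ with $0<a<b$, the worst-case instability under $k$-wise marginals is of order $1/k$, uniformly over $N\ge 2k+3$ (Theorem 4).

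### 1.2. Related Literature and Modeling Choices

Grabisch and Lorenzini [8] survey cooperative games under uncertainty. We keep the break-away criterion of [7], whose proportional allocation rule comes from Timmer et al. [16]. For the negative results in Theorems 3 and 4 we allow more general rules, including the side payments of Suijs et al. [15]. An earlier version of [7] (arXiv:1403.5906) gives an abstract balancedness criterion for the robust core. Our deterministic game assigns each proper coalition its largest value over the ambiguity set, as in the distributionally robust core of Pantazis et al. [12]. Chen and Zhang [2] show that testing core *membership* is NP-hard in inventory games with known distributions. Our hardness result concerns core *existence*.

The non-existence proof in [7] perturbs a discrete worst-case distribution. We use comonotone couplings instead (Dhaene et al. [5]). The equality case of superadditivity that we need appears in [7, Lemma 2(c)] and is related to the additivity criterion for expected shortfall of Wang and Zitikis [17].

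Theorem 4 draws on several known ideas. Kong and Valiant [10] use Jackson's theorem to show that $k$ matching moments force Wasserstein distance $O(1/k)$, and they show that this is tight. Cristi et al. [4] use demand laws with equal moments that call for incompatible orders. Turning matching moments into matching marginals of exchangeable bits is standard in the study of bounded indistinguishability [1]. Our signed measure is in the style of Špalek's dual polynomial [14].

## 2. Framework

### 2.1. Newsvendor Profits

Let $\mathcal N=\{1,\dots,N\}$ be the set of retailers, with demands $D_i\ge0$. For any vector $x$, write $x(S)=\sum_{i\in S}x_i$. The unit cost and price satisfy $0<c<p$. We measure profit in units of $p$, and put $\alpha=(p-c)/p$ and $\kappa=\min\{\alpha,1-\alpha\}$. Under a distribution $P$, define
$$v_P(y,S)=\alpha y-\mathbb E_P\big(y-D(S)\big)^+,\qquad \bar v_P(S)=\max_{y\in\mathbb R} v_P(y,S).$$
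We use the following standard facts. In (F2)–(F4), the sets $S_j$ are disjoint and $S$ is their union.

**(F1)** The function $v_P(\cdot,S)$ is concave, with right derivative $\alpha-P(D(S)\le y)$. Its maximizers form the nonempty compact interval
$$I_P(S)=\{y: P(D(S)<y)\le\alpha\le P(D(S)\le y)\}\subset\mathbb R_+ .$$
Also, $\bar v_P(S)$ is the integral over $(0,\alpha)$ of the quantile function of $D(S)$.

**(F2)** We have $v_P(\sum_j t_j,S)\ge\sum_j v_P(t_j,S_j)$. Equality holds exactly when, almost surely, no two of the numbers $t_j-D(S_j)$ have strictly opposite signs. In particular, $\bar v_P$ is superadditive.

**(F3)** If the totals $D(S_j)$ are comonotone, their quantile functions add [5]. Hence $\bar v_P(S)=\sum_j\bar v_P(S_j)$ and $I_P(S)=\sum_j I_P(S_j)$. Any distributions on the $S_j$ have such a *comonotone coupling*: generate all totals from one uniform variable, then draw each vector conditionally on its total.

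**(F4)** Given a distribution and an event $E_j$ for each $S_j$, some coupling has $P(\bigcup_j E_j)=\min\{1,\sum_jP(E_j)\}$. To construct it, place the events on consecutive arcs of a circle of length one.

**(F5)** For every $P$, the game $\bar v_P$ has a nonempty core [11].

### 2.2. Robust Decisions

Let $\mathcal N_1,\dots,\mathcal N_R\subsetneq\mathcal N$ cover $\mathcal N$. The ambiguity set $\mathcal P$ consists of all joint distributions with prescribed marginals $P_r$ on $\mathcal N_r$. We assume throughout that $\mathcal P\ne\emptyset$ and that
$$V:=\inf_{P\in\mathcal P}\bar v_P(\mathcal N)>0 .$$
The latter follows from [7, Assumption 1].

By [7, Lemmas 1 and 3], a pair $(y,z)$ with $y\ge0$ and $z(\mathcal N)=1$ is a *core solution* exactly when $v_P(y,\mathcal N)>0$ for all $P\in\mathcal P$ and
$$z(S)\,v_P(y,\mathcal N)\ge\bar v_P(S)\qquad\text{for all }P\in\mathcal P,\ \emptyset\ne S\subsetneq\mathcal N. \tag{1}$$

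To cover other allocation rules, we let the allocation depend arbitrarily on $P$.

**Definition 1.** A *contingent decision* consists of an order $y\ge0$ and vectors $x^P$, $P\in\mathcal P$, with $x^P(\mathcal N)=v_P(y,\mathcal N)$. It is *$\varepsilon$-stable*, for $\varepsilon\ge0$, if $(1+\varepsilon)x^P(S)\ge\bar v_P(S)$ for all $P\in\mathcal P$ and $\emptyset\ne S\subsetneq\mathcal N$. It is *stable* if this holds with $\varepsilon=0$. It is *proportional* if $x^P=v_P(y,\mathcal N)z$ for a fixed $z$ with $z(\mathcal N)=1$.

Every core solution is a stable proportional decision.

Call two retailers adjacent if some $\mathcal N_r$ contains both. The connected components $C_1,\dots,C_m$ of this graph are the *components* of the cover. For a partition, they are its blocks. Let $\mathcal P_j$ be the set of distributions on $C_j$ with the prescribed marginals. Then $\mathcal P$ consists of all couplings of members of $\mathcal P_1,\dots,\mathcal P_m$. Put
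$$w_j=\inf_{Q\in\mathcal P_j}\bar v_Q(C_j),\qquad \mathcal Y^*=\{y\ge0: v_P(y,\mathcal N)\ge V\text{ for all }P\in\mathcal P\}.$$
Define the *upper game* $u$ by
$$u(\mathcal N)=V,\qquad u(S)=\sup_{P\in\mathcal P}\bar v_P(S)\quad(S\subsetneq\mathcal N).$$
Its core is the set of $x$ with $x(\mathcal N)=V$ and $x(S)\ge u(S)$ for all $S$.

**Lemma 1.** *The infima defining $V$ and $w_j$ are attained, $V=\sum_jw_j$, and $\mathcal Y^*\neq\emptyset$. For each $j$ there is a $t$ with $v_Q(t,C_j)\ge w_j$ for all $Q\in\mathcal P_j$. If $y\in\mathcal Y^*$ and $x\in\operatorname{core}(u)$, then $(y,x/V)$ is a core solution.*

The proof is in Appendix A.1.

## 3. Stability under Fréchet Classes of Demand Distributions

### 3.1. Exact Conditions for Core Existence

When the cover is disconnected, $\mathcal P$ contains distributions under which pooling the two sides gains nothing. Stability is then very restrictive.

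**Lemma 2.** *Let $A$ and $B=\mathcal N\setminus A$ be nonempty unions of components.*

*(a) Suppose that $D(A)$ and $D(B)$ are comonotone under $P\in\mathcal P$. Then every stable contingent decision satisfies $y\in I_P(\mathcal N)$, $x^P(A)=\bar v_P(A)$ and $x^P(B)=\bar v_P(B)$.*

*(b) If a core solution exists and $B$ contains a component with $w_j>0$, then $\bar v_P(A)=\sum_{C_j\subseteq A}w_j$ for every $P\in\mathcal P$.*

The proof is in Appendix A.2. To state the consequences, define
$$\ell_j=\inf_{Q\in\mathcal P_j}\operatorname{ess\,inf}_Q D(C_j),\qquad h_j=\sup_{Q\in\mathcal P_j}\operatorname{ess\,sup}_Q D(C_j)\in[0,\infty],$$
$$q_j^+=\sup_{Q\in\mathcal P_j}Q\big(D(C_j)>\ell_j\big),\qquad q_j^-=\sup_{Q\in\mathcal P_j}Q\big(D(C_j)<h_j\big).$$

**Theorem 1.** *Suppose that $w_j>0$ for at least three components. Then $(y,z)$ is a core solution if and only if $y\in\mathcal Y^*$ and $Vz\in\operatorname{core}(u)$. Moreover, if a core solution exists, then one of the following holds:*

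*(a) $\ell_j<h_j$ for at most one $j$;*

*(b) $\sum_{j\ne i}q_j^+\le1-\alpha$ for every $i=1,\dots,m$;*

*(c) $\sum_{j\ne i}q_j^-\le\alpha$ for every $i=1,\dots,m$.*

The proof is in Appendix B.1. It shows that stability forbids a surplus in one component from ever meeting a shortage in another. The expected profit of the grand coalition is then independent of $P$.

**Remark 1.** Theorem 1 contains [7, Theorem 3]. That result assumes a partition into at least three blocks whose smallest optimal orders $y^*_r$ are all positive, so that every $w_r>0$. It also assumes $y_r^*>\ell_r$ and $y_s^*<h_s$ for some $r\ne s$. These inequalities exclude (a). They give $q_r^+>1-\alpha$, which excludes (b). They also give $q_s^-\ge\alpha$ and $q_r^->0$, which excludes (c).

For partitions we can make the criterion explicit. Let $a_i$ and $b_i\le\infty$ be the essential infimum and supremum of $D_i$. A block $\mathcal N_r$ *reaches its corners* if the essential infimum and supremum of $D(\mathcal N_r)$ are $a(\mathcal N_r)$ and $b(\mathcal N_r)$. This holds whenever $P_r$ has a product support, and so always for singletons.

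**Theorem 2.** *Suppose that the cover is a partition, every block reaches its corners, and $P_r(D(\mathcal N_r)=0)<\alpha$ for at least three blocks. Then a core solution exists if and only if one of the following holds:*

*(i) at most one block contains a retailer with nonconstant demand;*

*(ii) for every retailer $i$,*
$$\sum_{r=1}^R P_r\big(D_l>a_l\text{ for some }l\in\mathcal N_r\setminus\{i\}\big)\le 1-\alpha;$$

*(iii) for every retailer $i$,*
$$\sum_{r=1}^R P_r\big(D_l<b_l\text{ for some }l\in\mathcal N_r\setminus\{i\}\big)\le \alpha.$$

*In case (ii), a core solution is $y=a(\mathcal N)$, $z_i=a_i/a(\mathcal N)$. In case (iii), a core solution is $y=b(\mathcal N)$, $z_i=(\mathbb E D_i-(1-\alpha)b_i)/V$.*

The proof is in Appendix B.2. For identically distributed singletons, (ii) and (iii) give the two thresholds of [7, Proposition 2].

**Remark 2.** Take three singletons with demands in $\{1,2\}$, with $\alpha=1/2$ and $0<P(D_i=2)<1/2$. Theorem 3 of [7] does not apply, and Proposition 1 of [7] requires all three probabilities to be at most $1/6$. By Theorem 2, a core solution exists exactly when the two largest probabilities sum to at most $1/2$.

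Unless P = NP, no efficiently checkable criterion covers all partitions.

**Proposition 1.** *For every fixed $R\ge2$, deciding whether a core solution exists is coNP-hard for partitions into $R$ blocks. This holds even if $\alpha=1/2$, all demands are positive, and each $P_r$ is given explicitly and has at most two support points.*

The proof, by reduction from Subset Sum, is in Appendix B.3.

### 3.2. Classification of Covers

We now ask what the cover alone determines. Call the marginals *regular* if some member of $\mathcal P$ has a density that is positive on an open convex set and zero outside it. Every cover belongs to exactly one of three types.

- **Type I:** every set of $N-1$ retailers is one of the $\mathcal N_r$.
- **Type II:** some union of components, other than $\mathcal N$, is contained in no $\mathcal N_r$.
- **Type III:** all other covers.

Thus Type II comprises the covers with at least three components, and those with two components that are not both members of the cover.

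**Lemma 3.** *Let $A\ne\emptyset$, and let $Q$ be a demand distribution on $A$ whose density is positive on an open convex set and zero outside it. Then $I_Q(A)$ is a single point $t$. Moreover, there is a demand distribution $Q'$ with the same marginals as $Q$ on all proper subsets of $A$ such that $t\notin I_{Q'}(A)$.*

The proof is in Appendix C.1.

**Theorem 3.** *Fix any $\alpha\in(0,1)$.*

*(a) For a Type I cover, a core solution always exists.*

*(b) For a Type II cover with regular marginals, no stable contingent decision exists.*

*(c) For a Type III cover, some regular marginals admit a core solution, and some regular marginals admit no stable contingent decision.*

Part (a) is [7, Theorem 2] and is included for completeness. Parts (b) and (c) are proved in Appendix C.2. They show that Type I covers are the only ones that guarantee a core. They also show that Type II covers are the only ones that rule out a core for all regular marginals. Both conclusions remain true when arbitrary allocation rules are allowed.

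### 3.3. Approximate Stability

By Theorem 3, exact stability can fail even when all but one of the $(N-1)$-wise marginals are known. Approximate stability needs much less information.

**Theorem 4.** *Let $0<a<b$ and $1\le k\le N-1$.*

*(a) Suppose that every set of $k$ retailers lies in some $\mathcal N_r$ and that all demands lie in $[a,b]$. Then there is an $\varepsilon$-stable proportional decision with*
$$\varepsilon=\frac{\pi(b-a)}{4\alpha a\,(k+1)}.$$

*(b) Suppose that $|\mathcal N_r|\le k$ for all $r$ and that $N\ge2k+3$. Then there are marginals with demands in $\{a,b\}$ for which every $\varepsilon$-stable contingent decision has*
$$\varepsilon\ge\frac{\kappa(b-a)}{40\,\alpha b\,(k+1)}.$$

The proof is in Appendix D. For the cover by all $k$-subsets, with $a$, $b$, $\alpha$ fixed and $N\ge2k+3$, the worst-case instability is therefore $\Theta(1/k)$. The proportional rule attains this order, and no other rule improves on it.

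## 4. Conclusion

We have given exact conditions for core existence when at least three components have positive worst-case profit, classified all covers, and found the order of instability under $k$-wise marginals for $N\ge2k+3$. Some questions remain. We give no instance-by-instance test for Type III covers, although Proposition 1 shows that this problem is already hard for two blocks. The best constant in Theorem 4 is open, as is the order of instability when $k$ is close to $N$.

## Appendix A: Proofs of the Basic Lemmas

### A.1. Proof of Lemma 1

*Proof.* The set $\mathcal P$ is convex and weakly closed. It is tight because the univariate marginals are fixed, so it is weakly compact by Prokhorov's theorem [9]. Choose $K$ with $\sum_iP(D_i>K)<1-\alpha$. Then $I_P(\mathcal N)\subseteq[0,NK]$ for every $P\in\mathcal P$.

On $[0,NK]\times\mathcal P$, the function $v_P(y,\mathcal N)$ is continuous and concave in $y$. It is affine and weakly continuous in $P$, since the integrand is bounded and continuous. The minimax theorem for such functions on compact convex sets [13] gives
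$$\max_y\min_Pv_P(y,\mathcal N)=\min_P\bar v_P(\mathcal N)=V.$$
Thus $V$ is attained and $\mathcal Y^*\ne\emptyset$. The same argument applies to each $\mathcal P_j$.

By (F2), $V\ge\sum_jw_j$. A comonotone coupling of minimizers for the components gives equality.

Finally, let $y\in\mathcal Y^*$ and $x\in\operatorname{core}(u)$. For each proper $S$ we have $x(S)\ge u(S)\ge0$, so
$$\frac{x(S)}{V}\,v_P(y,\mathcal N)\ge x(S)\ge\bar v_P(S).$$
This is (1). ∎

### A.2. Proof of Lemma 2

*Proof.* (a) By (F3) and stability,
$$\bar v_P(\mathcal N)=\bar v_P(A)+\bar v_P(B)\le x^P(A)+x^P(B)=v_P(y,\mathcal N)\le\bar v_P(\mathcal N).$$
Hence all the inequalities are equalities.

(b) Fix the $B$-marginal $Q_B$ of some member of $\mathcal P$, and put $\beta=\bar v_{Q_B}(B)$. By (F2), $\beta>0$. For any $P\in\mathcal P$, the comonotone coupling of its $A$-marginal with $Q_B$ belongs to $\mathcal P$. Applying (a) to a core solution $(y,z)$ gives
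$$z(B)=\frac{\beta}{\bar v_P(A)+\beta}.$$
So $\bar v_P(A)$ does not depend on $P$. Evaluating it at a comonotone coupling of minimizers for the components gives $\sum_{C_j\subseteq A}w_j$. ∎

## Appendix B: Proofs of the Exact Conditions

### B.1. Proof of Theorem 1

*Proof.* Sufficiency is part of Lemma 1. For necessity, let $(y,z)$ be a core solution.

**Step 1: splitting the order.** By Lemma 2(b), $\bar v_Q(C_j)=w_j$ for every $j$ and every $Q\in\mathcal P_j$. Lemma 1 then shows that
$$J_j=\bigcap_{Q\in\mathcal P_j}I_Q(C_j)=\Big[\sup_Q\min I_Q(C_j),\ \inf_Q\max I_Q(C_j)\Big]$$
is nonempty.

Take any $Q_j\in\mathcal P_j$, $j=1,\dots,m$, and couple them comonotonically. Lemma 2(a) and (F3) give $y\in\sum_jI_{Q_j}(C_j)$. The $Q_j$ can be chosen independently of each other, so $y\in\sum_jJ_j$. Write $y=\sum_jt_j$ with $t_j\in J_j$. Then $\ell_j\le t_j\le h_j$, and $v_Q(t_j,C_j)=w_j$ for all $Q\in\mathcal P_j$.

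**Step 2: no opposite deviations.** We claim that
$$\text{there are no } i\ne j \text{ with } \ell_i<t_i \text{ and } t_j<h_j. \tag{2}$$
Otherwise, choose $Q_i\in\mathcal P_i$ and $Q_j\in\mathcal P_j$ under which $D(C_i)<t_i$ and $D(C_j)>t_j$, respectively, have positive probability. Let $P\in\mathcal P$ couple them independently. By (F2),
$$\bar v_P(C_i\cup C_j)\ge v_P(t_i+t_j,C_i\cup C_j)>w_i+w_j.$$
This contradicts Lemma 2(b), because a component with positive worst-case profit lies outside $C_i\cup C_j$.

For a union $A$ of components, let $t_A=\sum_{C_j\subseteq A}t_j$. By (2) and the equality case of (F2),
$$v_P(t_A,A)=\sum_{C_j\subseteq A}w_j\qquad\text{for all }P\in\mathcal P. \tag{3}$$
In particular, $v_P(y,\mathcal N)=V$ for all $P$. Thus $y\in\mathcal Y^*$, and (1) says that $x=Vz$ lies in $\operatorname{core}(u)$.

**Step 3: the three alternatives.** Suppose that (a) fails, and that $\ell_i<t_i$ for some $i$. By (2), $t_j=h_j$ for all $j\ne i$. Since (a) fails, one of these $j$ has $\ell_j<h_j=t_j$. Applying (2) again gives $t_i=h_i$. So, when (a) fails, either $t_j=\ell_j$ for all $j$ or $t_j=h_j$ for all $j$.

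Fix any $i$ and let $A=\mathcal N\setminus C_i$. By (3), for every $P\in\mathcal P$,
$$\bar v_P(A)\le x(A)=V-x(C_i)\le V-w_i=v_P(t_A,A).$$
Hence $t_A\in I_P(A)$.

If $t_j=\ell_j$ for all $j$, then (F1) gives
$$P\Big(\bigcup_{j\ne i}\{D(C_j)>\ell_j\}\Big)\le1-\alpha\qquad\text{for all }P\in\mathcal P.$$
By (F4), $\sum_{j\ne i}Q_j(D(C_j)>\ell_j)\le1-\alpha$ for all choices of $Q_j\in\mathcal P_j$. Taking suprema gives (b).

If $t_j=h_j$ for all $j$, then (F1) gives $P(\bigcup_{j\ne i}\{D(C_j)<h_j\})\le\alpha$ for all $P\in\mathcal P$. The same use of (F4) gives (c). ∎

### B.2. Proof of Theorem 2

*Proof.* By (F1), $w_r>0$ exactly when $P_r(D(\mathcal N_r)=0)<\alpha$. So Theorem 1 applies. For all $P$ and $S$,
$$v_P(a(S),S)=\alpha a(S),\qquad v_P(b(S),S)=g(S),\quad\text{where } g_i=\mathbb ED_i-(1-\alpha)b_i . \tag{4}$$
The second identity requires the $b_i$ to be finite.

**Sufficiency.** Under (i), $\mathcal P$ is a singleton, and (F5) applies.

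Under (ii), the union bound gives $P(D(S)>a(S))\le1-\alpha$ for every proper $S$ and every $P\in\mathcal P$. Hence $a(S)\in I_P(S)$ and $u(S)=\alpha a(S)$. Summing over the blocks gives $V=\alpha a(\mathcal N)$. Thus $\alpha a\in\operatorname{core}(u)$ and $a(\mathcal N)\in\mathcal Y^*$, and Lemma 1 gives the stated solution.

Under (iii), every $b_l$ is finite, since otherwise one of the sums would be at least one. The union bound gives $b(S)\in I_P(S)$ for every proper $S$. As before, $u(S)=g(S)$, $V=g(\mathcal N)$ and $b(\mathcal N)\in\mathcal Y^*$, and Lemma 1 applies.

**Necessity.** Suppose that a core solution exists. By Theorem 1, there is an $x\in\operatorname{core}(u)$, and one of (a)–(c) holds. We have $\ell_r=a(\mathcal N_r)$ and $h_r=b(\mathcal N_r)$, so (a) implies (i).

Under (b), each $q_r^+\le1-\alpha$. Hence $w_r=\alpha a(\mathcal N_r)$ and $V=\alpha a(\mathcal N)$. By (4), $x_i\ge\alpha a_i$ for all $i$, so $x=\alpha a$. For $S=\mathcal N\setminus\{i\}$ we obtain
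$$\bar v_P(S)\le\alpha a(S)=v_P(a(S),S).$$
Therefore $P(D(S)>a(S))\le1-\alpha$ for all $P\in\mathcal P$. The event $\{D(S)>a(S)\}$ is, up to a null set, the union over $r$ of the events in (ii). Now (F4) gives (ii).

Under (c), each $q_r^-\le\alpha<1$. Hence all $b_i$ are finite, $w_r=g(\mathcal N_r)$ and $V=g(\mathcal N)$. By (4), $x=g$. For $S=\mathcal N\setminus\{i\}$ it follows that $b(S)\in I_P(S)$, so $P(D(S)<b(S))\le\alpha$ for all $P\in\mathcal P$. Now (F4) gives (iii). ∎

### B.3. Proof of Proposition 1

*Proof.* For integrable demands we have the identity
$$v_P(t,S)=\alpha\mathbb E D(S)-\alpha\mathbb E_P(D(S)-t)^+-(1-\alpha)\mathbb E_P(t-D(S))^+. \tag{5}$$
For $\alpha=1/2$, it gives $2\bar v_P(S)=\mathbb ED(S)-\min_t\mathbb E_P|D(S)-t|$.

Subset Sum asks whether some subfamily of positive integers $\beta_1,\dots,\beta_n$ sums to a given positive integer $B$. It is NP-complete [6]. Put
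$$\gamma_i=4\beta_i\ \ (i\le n),\qquad\gamma_{n+1}=1-4B,\qquad\gamma_{n+2}=-\sum_{i\le n+1}\gamma_i,\qquad \mathcal N_1=\{1,\dots,n+2\}.$$
The answer is yes exactly when $|\gamma(T)|=1$ for some $T\subseteq\mathcal N_1$. Indeed, since $\gamma(\mathcal N_1)=0$, we may pass to the complement and assume $n+2\notin T$. Reduction modulo 4 then shows that $|\gamma(T)|=1$ if and only if $n+1\in T$ and the selected $\beta_i$ sum to $B$.

Let $M=1+\max_i|\gamma_i|$, and let $\sigma,\sigma'$ be uniform signs. The block $\mathcal N_1$ has demands $D_i=M+\gamma_i\sigma$. The second block is a single retailer, labeled $0$, with $D_0=M+\sigma'$. The other $R-2$ blocks are singletons with constant demand $M$. Set $\gamma_i=0$ outside $\mathcal N_1$. The only ambiguity is the joint law of $(\sigma,\sigma')$.

Since $D(\mathcal N)=MN+\sigma'$, the profit $v_P(y,\mathcal N)$ does not depend on $P$, and $2V=MN-1$. A core solution thus gives a vector that meets all constraints of $u$ for proper coalitions and has total at most $V$. Increasing one coordinate turns it into a member of $\operatorname{core}(u)$. Together with Lemma 1, this shows that a core solution exists if and only if $\operatorname{core}(u)\neq\emptyset$.

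For proper coalitions,
$$2u(S)=\begin{cases}M|S|-|\gamma(S)|,&0\notin S,\\ M|S|-\big||\gamma(S)|-1\big|,&0\in S.\end{cases}$$
The first case is immediate. For the second, let $X=\gamma(S)\sigma+\sigma'$. The function $\mathbb E|X-t|$ is minimized at a median $t$ in the support of $X$. Since $\mathbb EX=0$, we have $\mathbb E|X-t|\ge|t|\ge\big||\gamma(S)|-1\big|$. One of the couplings $\sigma'=\pm\sigma$ attains this bound.

Write $2x_i=M+\xi_i$, so that efficiency means $\xi(\mathcal N)=-1$. If the answer is no, then $\big||\gamma(S)|-1\big|\ge1$ for all $S$. Taking $\xi_0=-1$ and all other $\xi_i=0$ gives a member of $\operatorname{core}(u)$.

If the answer is yes, take $T$ with $|\gamma(T)|=1$ and let $T'=\mathcal N\setminus(T\cup\{0\})$. Then $|\gamma(T')|=1$ as well. The constraints for the proper coalitions $T\cup\{0\}$ and $T'\cup\{0\}$ add up to $\xi(\mathcal N)+\xi_0\ge0$, so $\xi_0\ge1$. The constraint for $\mathcal N\setminus\{0\}$ gives $\xi_0\le-1$. Hence the core is empty. ∎

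## Appendix C: Proofs of the Classification

### C.1. Proof of Lemma 3

*Proof.* Let $f$ be the density and $O$ the open convex set. The distribution function of $D(A)$ is continuous, and it increases strictly from 0 to 1 on the open interval $\{d(A):d\in O\}$. Hence $I_Q(A)=\{t\}$, and $t=d^0(A)$ for some $d^0\in O$.

Choose $\delta>0$ with $d^0+[-2\delta,2\delta]^A\subset O$. Let $G$ be the nonempty open set of points $d\in d^0+(-\delta,\delta)^A$ with $t-\delta<d(A)<t$. Writing $e_T$ for the indicator vector of $T$, define
$$\varphi(d)=\mathbf 1_G(d)\min_{T\subseteq A}f(d+\delta e_T),\qquad f'(d)=f(d)+2^{-|A|}\sum_{T\subseteq A}(-1)^{|T|}\varphi(d-\delta e_T).$$
Each translate satisfies $0\le\varphi(d-\delta e_T)\le f(d)$, so $f'\ge0$ and $f'$ vanishes outside $O$. Integrating over any coordinate $d_i$ cancels the terms for $T$ and $T\cup\{i\}$, where $i\notin T$. Thus $f'$ is the density of a distribution $Q'$ with the same marginals as $Q$ on all proper subsets.

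The translates with $T\ne\emptyset$ vanish on $\{d(A)\le t\}$, and $\varphi>0$ on $G$. Therefore
$$Q'(D(A)<t)=\alpha+2^{-|A|}\int\varphi>\alpha,$$
and $t\notin I_{Q'}(A)$. ∎

### C.2. Proof of Theorem 3

*Proof.* **Part (b).** Let $A\ne\mathcal N$ be a union of components contained in no $\mathcal N_r$, and let $B=\mathcal N\setminus A$. Let $Q$ and $Q_B$ be the marginals on $A$ and $B$ of the distribution in the definition of regularity. Projections of open convex sets are open and convex, so both satisfy the hypothesis of Lemma 3. Write $I_Q(A)=\{t\}$ and $I_{Q_B}(B)=\{s\}$, and take $Q'$ from that lemma.

Every $\mathcal N_r$ is either a proper subset of $A$ or a subset of $B$. Hence the comonotone couplings of $Q$ with $Q_B$, and of $Q'$ with $Q_B$, both lie in $\mathcal P$. By Lemma 2(a) and (F3), a stable contingent decision would satisfy both $y=t+s$ and $y-s\in I_{Q'}(A)$. This is impossible.

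**Part (c), an unstable instance.** Since the cover is not of Type I, some $T=\mathcal N\setminus\{i\}$ lies in no $\mathcal N_r$. Let $Q$ be uniform on $(1,2)^T$, and take $Q'$ from Lemma 3. The two functions
$$t\mapsto\bar v_Q(T)-v_Q(t,T),\qquad t\mapsto\bar v_{Q'}(T)-v_{Q'}(t,T)$$
are continuous and nonnegative, tend to infinity as $|t|\to\infty$, and have no common zero. So their pointwise maximum is at least some $\rho>0$.

Choose $0<\eta<\rho/\alpha$. Let $P$ and $P'$ extend $Q$ and $Q'$ by an independent $D_i$ that is uniform on $(1,1+\eta)$. Prescribe the marginals of $P$, which are regular. Each $\mathcal N_r\cap T$ is a proper subset of $T$, so $P'\in\mathcal P$.

For a stable contingent decision, the constraints for $T$ and $\{i\}$ and the bounds $1\le D_i\le1+\eta$ give
$$\bar v_Q(T)+\alpha\le v_P(y,\mathcal N)\le v_Q(y-1-\eta,T)+\alpha(1+\eta).$$
The same inequalities hold for $Q'$ and $P'$. Both functions above are therefore at most $\alpha\eta<\rho$ at $t=y-1-\eta$, a contradiction.

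**Part (c), a stable instance.** Since the cover is not of Type II, either $m=1$, or $m=2$ and both components are members of the cover. Put $n_j=|C_j|$, $s_1=1$ and $s_2=N$. In $C_j$, give one retailer the coefficient $\gamma_i=-(n_j-1)s_j$ and all others the coefficient $\gamma_i=s_j$. Then $\gamma(C_j)=0$, and
$$s_j\le|\gamma(T)|\le(n_j-1)s_j\qquad\text{for }\emptyset\ne T\subsetneq C_j.$$
Consequently, if $S$ is not a union of components,
$$\Big||\gamma(S\cap C_1)|-|\gamma(S\cap C_2)|\Big|\ge1, \tag{6}$$
where $C_2=\emptyset$ if $m=1$.

Let $M=N^2$ and $0<\eta<1$. Prescribe the marginals of the positive demands
$$D_i=M+\gamma_iU_j+\eta\xi_i\qquad(i\in C_j),$$
where all $U_j$ and $\xi_i$ are independent and uniform on $(-1,1)$. This law is the image of the uniform law on an open cube under an affine map onto $\mathbb R^N$. Hence the marginals are regular. In what follows, the constants in $O(\eta)$ depend only on $N$.

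Fix any $P\in\mathcal P$. In a component with $n_j\ge2$, put $W_i=(D_i-M)/\gamma_i$. Since $|\gamma_i|\ge1$, the prescribed marginals force $|W_i-W_{i'}|\le2\eta$ almost surely whenever $i$ and $i'$ are adjacent. By connectivity, all $W_i$ in the component lie within $2N\eta$ of one of them, which we call $W^{(j)}$. Moreover, $\mathbb E|W^{(j)}|=\frac12+O(\eta)$. For a singleton component the coefficient is zero, and we set $W^{(j)}=0$. Thus, almost surely,
$$D(S)=M|S|+\sum_j\gamma(S\cap C_j)W^{(j)}+O(\eta). \tag{7}$$

Taking $S=C_j$ gives $w_j=\alpha Mn_j+O(\eta)$. If $S$ is not a union of components, then (6), (7) and the triangle inequality give
$$\mathbb E_P\big|D(S)-M|S|\big|\ge\tfrac12-O(\eta).$$
We have $\mathbb ED(S)=M|S|$, and $\mathbb E|X-t|\ge\frac12\mathbb E|X-\mathbb EX|$ for every integrable $X$ and every $t$. So (5) yields
$$u(S)\le\alpha M|S|-\frac{\kappa}{4}+O(\eta).$$

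Define $x_i=w_j/n_j$ for $i\in C_j$. Then $x(\mathcal N)=V$ and $x(S)=\alpha M|S|+O(\eta)$. For small $\eta$, it follows that $x(S)>u(S)$ whenever $S$ is not a union of components. The only other nonempty proper coalitions are $C_1$ and $C_2$, when $m=2$. Their distributions are known, so $u(C_j)=w_j=x(C_j)$. Hence $x\in\operatorname{core}(u)$, and Lemma 1 gives a core solution. ∎

## Appendix D: Proof of Theorem 4

### D.1. The upper bound

*Proof.* We use Jackson's theorem in the following form [3, Chapter 4, Section 6]: a $\lambda$-Lipschitz function on $[-1,1]$ is uniformly within $\pi\lambda/(2(k+1))$ of a polynomial of degree at most $k$.

Fix $S$ and $t$. The total $D(S)$ lies in an interval of length $L=|S|(b-a)$. We have $(t-s)^+=\frac12|t-s|+\frac12(t-s)$. After the interval is rescaled to $[-1,1]$, the first term is $L/4$-Lipschitz in $s$, and the second is affine. So $(t-s)^+$ is within $\pi L/(8(k+1))$ of a polynomial in $s$ of degree at most $k$.

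Evaluated at $s=D(S)$, this polynomial is a sum of monomials that each involve at most $k$ demands. Its expectation is therefore the same under all members of $\mathcal P$. It follows that, for all $P,P'\in\mathcal P$,
$$|\bar v_P(S)-\bar v_{P'}(S)|\le\frac{\pi|S|(b-a)}{4(k+1)}=\varepsilon\,\alpha a|S|. \tag{8}$$

By Lemma 1, choose $P^0\in\mathcal P$ with $\bar v_{P^0}(\mathcal N)=V$, and choose $y\in\mathcal Y^*$. By (F5), choose $x$ in the core of $\bar v_{P^0}$, and put $z=x/V$. Then $x(S)\ge\bar v_{P^0}(S)\ge\alpha a|S|$. By (8),
$$\bar v_P(S)\le x(S)+\varepsilon\alpha a|S|\le(1+\varepsilon)x(S)\le(1+\varepsilon)z(S)\,v_P(y,\mathcal N).\qquad∎$$

### D.2. The lower bound

*Proof.* **Step 1: a signed measure.** Let $s=\lceil k/2\rceil$. Define $\nu$ on $\{2j:|j|\le s\}\cup\{-1,1\}$ by
$$\nu(2j)=\frac{(-1)^j}{1-4j^2}\cdot\frac{\binom{2s}{s+j}}{\binom{2s}{s}},\qquad\nu(1)=\nu(-1)=-\frac12\sum_{|j|\le s}\nu(2j).$$
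This measure is symmetric, has total mass zero, and has $\nu(0)=1$. Hence $\nu(\{x\le0\})=\frac12$.

Since $\sum_{j\ge1}(4j^2-1)^{-1}=\frac12$, we have $\sum_j|\nu(2j)|\le2$. The total variation of $\nu$ is therefore at most 4. By symmetry,
$$|\nu|(\{x\le0\})\le\tfrac52,\qquad|\nu|(\{x\ge1\})\le\tfrac32.$$

The measure $\nu$ annihilates every polynomial $f$ of degree at most $2s$. To see this, write $f(x)=(1-x^2)g(x)+r(x)$, with $\deg g<2s$ and $r$ affine. The integral of $r$ vanishes by symmetry and zero total mass. The integral of the first term is a multiple of $\sum_j(-1)^j\binom{2s}{s+j}g(2j)$. This is a finite difference of $g$ of order $2s$, so it also vanishes.

**Step 2: two distributions with equal moments.** Let $\theta=2\kappa/5$. By the bounds above, we can add nonnegative masses at $0$ and $1$ to $\theta|\nu|$ to obtain a probability measure $\lambda$ with $\lambda(\{x\le0\})=\alpha$. Then $\lambda_\pm=\lambda\pm\theta\nu$ are probability measures on the integers in $[-2s,2s]$. Their first $k$ moments agree, and
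$$\lambda_\pm(\{x\le0\})=\alpha\pm\kappa/5. \tag{9}$$

**Step 3: the demands.** Put $n=N-1$ and $\Delta=\lfloor n/(4s)\rfloor$. Since $4s\le2(k+1)\le n$, we have $\Delta\ge1$. Moreover, $N\le4s(\Delta+1)\le8s\Delta$, so
$$\Delta\ge\frac{N}{4(k+1)}.$$

Define $P_\pm$ as follows. Draw $X$ from $\lambda_\pm$, and put $K=\Delta(2s+X)\in\{0,\dots,n\}$. Give demand $b$ to a uniformly random $K$-subset of $T=\{1,\dots,n\}$. Give demand $a$ to all other retailers, including retailer $N$.

The probability that $j\le k$ specified members of $T$ all have demand $b$ is
$$\mathbb E\,\frac{K(K-1)\cdots(K-j+1)}{n(n-1)\cdots(n-j+1)}.$$
This is the expectation of a polynomial in $X$ of degree at most $k$, so it is the same under $P_+$ and $P_-$. By inclusion–exclusion, $P_+$ and $P_-$ agree on every set of at most $k$ retailers. We prescribe their common marginals, so that both lie in $\mathcal P$.

**Step 4: no order suits both distributions.** We have $D(\mathcal N)=Na+(b-a)K$. Let $t_0$ and $t_1$ be its values at $X=0$ and $X=1$, so that $t_1-t_0=(b-a)\Delta$. By (9) and (F1), the function $v_{P_\pm}(\cdot,\mathcal N)$ has slope $\mp\kappa/5$ on $[t_0,t_1]$.

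Given any order $y$, take $P=P_+$ if $y\ge(t_0+t_1)/2$, and $P=P_-$ otherwise. Concavity gives
$$\bar v_P(\mathcal N)-v_P(y,\mathcal N)\ge\frac{\kappa(b-a)\Delta}{10}\ge\frac{\kappa(b-a)N}{40(k+1)}. \tag{10}$$

Now suppose that $y$ is the order of an $\varepsilon$-stable contingent decision. Since $D_N$ is constant, the constraints for $T$ and $\{N\}$ give
$$(1+\varepsilon)v_P(y,\mathcal N)\ge\bar v_P(T)+\bar v_P(\{N\})=\bar v_P(\mathcal N).$$
The left side of (10) is therefore at most $\varepsilon\,v_P(y,\mathcal N)\le\varepsilon\alpha bN$. Dividing by $\alpha bN$ gives the stated bound. ∎
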